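# On the Tractability of SHAP Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van den Broeck, Lykov, Schleich and Suciu showed that, under fully-factorized distributions, computing the SHAP scores of a model is polynomial-time equivalent to computing its expected value. We show that the equivalence survives when the scores are discarded and only their order is kept. For every integer-valued model over finite domains, the exact expectation can be recovered in deterministic polynomial time from rankings of its features. The rankings may be by signed or by absolute score, ties may be broken adversarially, and the model is never modified. The result extends to the Banzhaf value and other cardinality-based indices. It implies that ranking is #P-hard for logistic regression and for monotone 2-DNF formulas. In the other direction, one expectation suffices to obtain all scores. Finally, we show that the equivalence fails if the instance is frozen, if the distribution is frozen, or if near-ties may be misordered.

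## 1 Introduction

SHAP explanations (Lundberg and Lee 2017) distribute the prediction of a model among its features. Users often care less about the resulting numbers than about their order: they want to know which features mattered more than others. An order carries far less information than the scores, so one may hope that it is easier to compute.

The complexity of the scores is well understood when the features are independent. The main theorem of Van den Broeck et al. (2021) states that, for every model, computing the scores is polynomial-time equivalent to computing the expectation. Barceló, Cominetti and Morgado (2025) extend this equivalence to all cardinality-based power indices that give positive weight to the empty coalition. Both results recover the expectation by adding up the numerical scores, so they say nothing about rankings.

Lower bounds for ranking are known for particular classes. Arenas et al. (2023, Theorem 16) show that, under standard assumptions, comparing two SHAP scores of a monotone DNF formula is not in BPP. Abramovich et al. (2024) give a dichotomy for ranking database facts by Banzhaf value, for self-join-free conjunctive queries. Its hard side assumes that independent sets in bipartite graphs cannot be counted approximately. Faliszewski and Hemaspaandra (2009) prove that comparing a player's power in two weighted voting games is PP-complete. These proofs construct special formulas, databases or games. To our knowledge, no earlier result determines the complexity of ranking for an arbitrary class of models.

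This paper does so for fully-factorized distributions.

1. We show that ranking features, by signed or by absolute score, is polynomial-time equivalent to computing expectations. This holds for every class of integer-valued models, with no closure assumption, and for all the indices in the equivalence of Barceló et al.

2. We deduce that ranking is #P-hard for monotone 2-DNF and 2-CNF formulas, linear threshold classifiers, and logistic regression.

3. We give classes with #P-hard expectations for which three natural relaxations of ranking are easy. The theorem therefore cannot be extended to any of them.

## 2 Background and Problem Statement

There are $n\ge2$ features $X_1,\dots,X_n$, each with an explicitly listed finite domain. A model is a function $F$ on the product of the domains that can be evaluated in polynomial time. We call $F$ *integer-valued* if its values are integers with $|F|\le 2^L$, for a known $L$ that is polynomial in the size of its representation. This covers Boolean classifiers and, after scaling, rational outputs with a known common denominator.

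A *distribution* always means a fully-factorized distribution $p=(p_1,\dots,p_n)$ with rational marginals. We write $\mathbf E_p$ for its expectation and $\delta_b$ for the point mass at $b$.

### 2.1 SHAP Explanations

Fix an instance $x$. The value of a set $S\subseteq[n]$ is $v(S)=\mathbf E_p[F(x_S,X_{[n]\setminus S})]$. When $x$ has positive probability, this is the conditional expectation of $F$ given $X_S=x_S$. The score of $X_i$ is

$$
\mathrm{SHAP}(X_i)=\sum_{S\subseteq[n]\setminus\{i\}}w_{|S|}\,\big(v(S\cup\{i\})-v(S)\big),\qquad w_k=\frac{k!\,(n-1-k)!}{n!}. \tag{1}
$$

Our reductions use only the following properties of the rational weights:

$$
w_k\ge0,\qquad \sum_k\binom{n-1}{k}w_k=1,\qquad w_0>0. \tag{2}
$$

For example, the Banzhaf weights $w_k=2^{1-n}$ also satisfy (2).

### 2.2 Computational Problems

**Definition 1.** For a class $\mathtt F$ of models, consider the following problems.

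- $\mathtt{E}(\mathtt F)$: given $F\in\mathtt F$ and $p$, compute $\mathbf E_p[F]$.
- $\mathtt{F\text{-}SHAP}(\mathtt F)$: given $F\in\mathtt F$, $p$ and $x$, compute all $n$ scores.
- $\mathtt{RANK}(\mathtt F)$: on the same input, list the features in non-increasing order of score.
- $\mathtt{ABS\text{-}RANK}(\mathtt F)$: on the same input, list them in non-increasing order of absolute score.

A ranking oracle may break ties arbitrarily, and differently in each call. We write $\le^P$ for deterministic polynomial-time Turing reductions and $\equiv^P$ for reductions in both directions.

As in Arenas et al. (2023), the instance $x$ is part of the input. Van den Broeck et al. fix it to be $(1,\dots,1)$. This makes no difference to the complexity of $\mathtt{F\text{-}SHAP}$, but it matters for rankings (Section 4).

## 3 Ranking over Fully-Factorized Distributions

### 3.1 Equivalence to Computing Expectations

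**Theorem 1.** *For every class $\mathtt F$ of integer-valued models,*

$$
\mathtt{RANK}(\mathtt F)\;\equiv^P\;\mathtt{ABS\text{-}RANK}(\mathtt F)\;\equiv^P\;\mathtt{F\text{-}SHAP}(\mathtt F)\;\equiv^P\;\mathtt E(\mathtt F).
$$

*The reductions from $\mathtt E(\mathtt F)$ to the ranking problems only evaluate $F$ and ask for rankings for this same $F$, at instances of positive probability. The theorem also holds for any weights that satisfy (2) and are given as part of the input.*

The class may consist of a single model. Each query uses only the relative order of two chosen features. Hence the problem of deciding whether $\mathrm{SHAP}(X_i)>\mathrm{SHAP}(X_j)$ belongs to the same equivalence class.

Both ranking problems reduce to $\mathtt{F\text{-}SHAP}$ by sorting. The known reductions from $\mathtt{F\text{-}SHAP}$ to $\mathtt E$ make a linear number of calls per feature. A standard Kronecker substitution, given in Appendix A, improves this count at the price of longer probabilities.

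**Proposition 2.** *All $n$ scores of an integer-valued model can be computed in polynomial time with one call to $\mathtt E(\{F\})$.*

The main task is to compute $\mathbf E_p[F]$ from rankings.

### 3.2 Proof of Theorem 1

For a feature $X_i$ and values $a\ne a'$, define the following functions of the other features:

$$
A=F[X_i:=a],\qquad B=F[X_i:=a'],\qquad \Delta=B-A.
$$

We call $X_i$ the *pivot*. An *anchor* is an assignment $x$ to the other features with $\Delta(x)\neq0$. The next two lemmas hold with either ranking oracle.

**Lemma 3.** *Suppose some marginal of $p$ is a point mass. In polynomial time, one can either compute $\mathbf E_p[F]$ or find two instances in the support of $p$ on which $F$ differs.*

**Lemma 4.** *Given an anchor, one can compute $\mathbf E_q[\Delta]$ in polynomial time for any distribution $q$.*

We first derive the theorem from the lemmas. By summing over the values of $X_1$, we may assume that $p_1$ is a point mass. Apply Lemma 3. If it returns two instances, turn one into the other one coordinate at a time. Some step changes $F$, which gives a pivot $X_i$, two values $a,a'$ in the support of $p_i$, and an anchor. Let $p'$ be obtained from $p$ by moving the mass of $a'$ to $a$. Then

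$$
\mathbf E_p[F]=\mathbf E_{p'}[F]+p_i(a')\,\mathbf E_p[\Delta].
$$

Lemma 4 gives the last term, and we continue with $p'$. Every round removes a value from a support, so there are at most $\sum_i|\mathrm{dom}(X_i)|$ rounds.

Lemma 3 is proved in Appendix B. The rest of this section proves Lemma 4. We use two standard facts.

- **(F1)** A rational $\theta\in[0,1]$ with denominator at most $N$ can be found in polynomial time from $O(\log N)$ queries that, given $s$, return a true statement "$\theta\le s$" or "$\theta\ge s$". This is binary search followed by continued fractions (Grötschel, Lovász and Schrijver 1988).
- **(F2)** A quotient of univariate polynomials of degree at most $d$ can be recovered in lowest terms, in polynomial time, from its values at $2d+1$ points where the denominator is nonzero (von zur Gathen and Gerhard 2013).

Every number to which we apply (F1) is a ratio of rationals of bounded size whose denominators are known and have polynomial bit length. A suitable $N$ is therefore always available.

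#### Tables and rays

Fix two features $X_i,X_j$, and let $R=[n]\setminus\{i,j\}$. A *context* $(x,p)$ is an instance and a distribution for the features in $R$. Coordinates outside $R$, if present, are ignored. For a function $H$ of these features, put

$$
\overline H=\sum_{S\subseteq R}(w_{|S|}+w_{|S|+1})\,\mathbf E_p[H(x_S,X_{R\setminus S})].
$$

By (2), the coefficients are nonnegative and sum to 1. The *table* of the context is

$$
g(a,b)=\overline{F[X_i:=a,\,X_j:=b]}.
$$

Its rows are the values of $X_i$ and its columns are the values of $X_j$. We extend $g$ bilinearly to distributions.

Complete the context by $x_i=a$, $x_j=b$ and marginals $p_i,p_j$. Let $f_S(\lambda,\mu)$ be the expectation of $F$ when $X_i\sim\lambda$, $X_j\sim\mu$, $X_S=x_S$, and the other features follow $p$. Splitting (1) according to whether the coalition contains $j$ gives

$$
\mathrm{SHAP}(X_i)=\sum_{S\subseteq R}\Big[w_{|S|}\big(f_S(a,p_j)-f_S(p_i,p_j)\big)+w_{|S|+1}\big(f_S(a,b)-f_S(p_i,b)\big)\Big].
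$$

The formula for $X_j$ is symmetric. Subtracting the two,

$$
\mathrm{SHAP}(X_i)-\mathrm{SHAP}(X_j)=g(a,p_j)-g(p_i,b). \tag{3}
$$

If $p_i=(1-y)\delta_a+y\delta_{a'}$ and $p_j=(1-y')\delta_b+y'\delta_{b'}$, the same formulas give

$$
\mathrm{SHAP}(X_i)=-y\,(u+y'\kappa),\qquad \mathrm{SHAP}(X_j)=-y'\,(r+y\kappa). \tag{4}
$$

Here $u=g(a',b)-g(a,b)$ and $r=g(a,b')-g(a,b)$. The number $\kappa$ does not depend on $y,y'$ and satisfies $|\kappa|\le2^{L+2}$.

Next, let $p^t$ be the distribution with marginals $(1-t)\delta_{x_k}+tp_k$. The *ray polynomial* of $H$ from $x$ to $p$ is

$$
h(t)=\mathbf E_{p^t}[H]=\sum_d h_dt^d .
$$

It satisfies $h(0)=H(x)$ and $h(1)=\mathbf E_p[H]$. It is the diagonal of the multilinear extension of Owen (1972), and Van den Broeck et al. interpolate along the same line.

If each feature has its own parameter $t_k$, the expectation is a multilinear polynomial $\sum_Tc_T\prod_{k\in T}t_k$. Fixing $X_S=x_S$ sets $t_k=0$ for $k\in S$. Hence, in the context $(x,p^\tau)$,

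$$
\overline H=\sum_d m_d\,h_d\,\tau^d,\qquad m_d=\sum_k\binom{n-2-d}{k}(w_k+w_{k+1})\in[w_0,1]. \tag{5}
$$

For the SHAP weights, $m_d=1/(d+1)$. Since $m_d\ne0$, the values of $\overline H$ at $n$ distinct $\tau$ determine $h$.

#### Adding one feature at a time

Fix the pivot, the values $a,a'$, and an anchor $x$. Let $\tau_0=1/(n2^{L+3})$. Let $\mathcal N$ be the set of distributions on the non-pivot features with $p_k(x_k)\ge1-\tau_0$ for all $k$. A *segment* in $\mathcal N$ is obtained by interpolating all marginals linearly between two of its members, and it stays in $\mathcal N$.

For another feature $X_j$, let $\Delta_b=\Delta[X_j:=b]$. For $p\in\mathcal N$, define, in the context $(x,p)$,

$$
\rho_b(p)=\overline{\Delta_b}\,\big/\,\overline{\Delta_{x_j}}.
$$

The denominator is within $n\tau_02^{L+2}=1/2$ of the nonzero integer $\Delta(x)$. It is therefore nonzero and has the sign of $\Delta(x)$. Along a segment, numerator and denominator are polynomials of degree at most $n$.

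For a set $U$ of non-pivot features, let $q_U$ agree with $q$ on $U$ and with $\delta_x$ elsewhere. Let $\varphi_U$ be the ray polynomial of $\Delta$ from $x$ to $q_U$. We know $\varphi_\emptyset=\Delta(x)$, and we want $\varphi_U(1)$ for the set $U$ of all non-pivot features.

**Claim 1.** *Let $j\notin U$. The polynomial $\varphi_{U\cup\{j\}}$ can be computed from $\varphi_U$ and the numbers $\rho_b(q_U^\tau)$, for $b$ in the support of $q_j$ and $n$ distinct $\tau\in(0,\tau_0]$.*

*Proof.* The ray polynomial of $\Delta_{x_j}$ from $x$ to $q_U$ is $\varphi_U$, so (5) gives $\overline{\Delta_{x_j}}$ at each $\tau$. Multiplying by $\rho_b$ gives $\overline{\Delta_b}$. By (5) again, we obtain the ray polynomial $\psi_b$ of $\Delta_b$. Finally,

$$
\varphi_{U\cup\{j\}}=(1-t)\varphi_U+t\sum_bq_j(b)\psi_b. \qquad\square
$$

#### Ranking by absolute score

We show that this oracle lets us evaluate every $\rho_b$. We begin with its absolute value.

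**Claim 2.** *Take any context and any columns $b,b'$. Let $u=g(a',b)-g(a,b)$ and $u'=g(a',b')-g(a,b')$. One can find $\lambda,\lambda'\ge0$, not both zero, with $\lambda|u|=\lambda'|u'|$.*

*Proof.* Let $r=g(a,b')-g(a,b)$. For $s\in(0,1)$, use (4) with $y=\eta s$ and $y'=\eta(1-s)$. After division by $\eta$, the two absolute scores are within $\eta2^L$ of $s|u|$ and $(1-s)|r|$. The difference of these two numbers is a rational with a known denominator. So for a small enough $\eta$ of polynomial bit length, the oracle returns a true weak inequality between them.

By (F1), we find $\theta\in[0,1]$ with $\theta|u|=(1-\theta)|r|$. If $u=r=0$, every $\theta$ satisfies this equation, so we may output an arbitrary one whenever the search fails. Exchanging $b$ and $b'$, we also find $\theta'$ with $\theta'|u'|=(1-\theta')|r|$.

If $\theta=1$ then $u=0$, and if $\theta'=1$ then $u'=0$. Either case gives the required relation. If both numbers lie in $(0,1)$, we eliminate $|r|$. In the remaining case we have learned that $r=0$, and we repeat the procedure in row $a'$. It either gives the relation or shows that $g(a',b')=g(a',b)$, in which case $u=u'$. $\square$

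**Claim 3.** *For every $p\in\mathcal N$, one can compute $\rho_b(p)$.*

*Proof.* Since $\overline{\Delta_{x_j}}\ne0$, Claim 2 gives $|\rho_b|$ at every point of $\mathcal N$. By (5), we can also test whether the ray polynomial of $\Delta_b$ from $x$ to any given distribution is zero.

Suppose $\rho_b(p)\ne0$, so that the ray polynomial towards $p$ is nonzero. It is linear in each marginal. We can therefore replace the marginals by point masses, one at a time, while keeping it nonzero. This yields a target $\delta_z$. Next, as long as some $z_k\ne x_k$ can be reset to $x_k$ without making the polynomial zero, we reset it.

Let $S=\{k\in R:z_k\ne x_k\}$ at the end, and write the ray polynomial as $\sum_{T\subseteq S}c_Tt^{|T|}$. For every $k\in S$, the sum of the terms with $k\notin T$ is zero. Adding these identities over $k\in S$ gives

$$
\sum_{T\subseteq S}(|S|-|T|)\,c_T\,t^{|T|}=0.
$$

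So only the coefficient of degree $|S|$ survives, and the ray polynomial equals $\Delta_b(z)t^{|S|}$. By (5), at $p^*=(\delta_z)^{\tau_0}$ the number $\rho_b(p^*)$ is nonzero and has the sign of $\Delta_b(z)\Delta(x)$. We obtain this sign by evaluating $F$.

On the segment from $p^*$ to $p$, we recover the rational function $\rho_b^2$ by (F2). We take the square roots of its numerator and denominator, which determines $\rho_b$ up to a global sign. The known sign at $p^*$ settles it. $\square$

Claims 1 and 3 prove Lemma 4 for $\mathtt{ABS\text{-}RANK}$.

#### Ranking by signed score

This oracle does not always determine $\rho_b$. For a $2\times2$ table with rows $(0,1)$ and $(1,c)$, the sign of (3) is the same for all $c>1$. We show that every such failure exhibits a symmetry of $F$, and we then use the symmetry in place of the oracle.

Restrict the table to rows $a,a'$, and normalize it:

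$$
\alpha_b=\frac{g(a,b)-g(a,x_j)}{\overline{\Delta_{x_j}}},\qquad
\beta_b=\frac{g(a',b)-g(a,x_j)}{\overline{\Delta_{x_j}}}.
$$

Then $\rho_b=\beta_b-\alpha_b$. We write $\mathbf 0$ and $\mathbf 1$ for the entries $\alpha_{x_j}=0$ and $\beta_{x_j}=1$, which share a column.

**Claim 4.** *At any $p\in\mathcal N$, one can do the following.*

1. *Decide whether $\alpha_b=1$.*
2. *If $\alpha_b\ne1$, compute $\beta_b$.*
3. *Given the value of some $\beta_{b^*}\ne1$, compute every $\beta_b$.*

*The mirrored statements, with $\alpha,\beta$ exchanged and $1$ replaced by $0$, hold as well.*

*Proof.* Take $p_i=(\delta_a+\lambda)/2$ and $p_j=(\delta_b+\mu)/2$ in (3). One query then compares $g(a,\mu)$ with $g(\lambda,b)$, and we may choose any row in place of $a$. So we can compare any mixture within a row with any mixture within a column.

Let $c',c''$ be entries with different values that share a row or a column, and let $c$ be any entry. One query orders $c'$ and $c''$. By (F1), we can then compute

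$$
\mathrm{loc}(c;c',c'')=\frac{c-c'}{c''-c'}\quad\text{clamped to }[0,1].
$$

Compute $\mathrm{loc}(\alpha_b;\mathbf 0,\mathbf 1)$. If it is 0, then $\alpha_b\le0$. If it lies in $(0,1)$, it equals $\alpha_b$. If it is 1, then $\mathrm{loc}(\mathbf 1;\mathbf 0,\alpha_b)=1/\alpha_b$. Thus we either compute $\alpha_b$ or learn that $\alpha_b\le0$. This proves (1).

Symmetrically, we either compute $\beta_b$ or learn that $\beta_b\ge1$. For (2) and (3), we may therefore assume $\beta_b\ge1$. Three cases cover both statements.

- *$\alpha_b\le0$.* The two numbers $\mathrm{loc}(\mathbf 0;\alpha_b,\beta_b)$ and $\mathrm{loc}(\mathbf 1;\alpha_b,\beta_b)$ are unaffected by clamping. Together they determine $\beta_b$.
- *An entry $c<1$ of known value shares a row or column with $\beta_b$.* Then $\mathrm{loc}(\mathbf 1;c,\beta_b)=(1-c)/(\beta_b-c)$ determines $\beta_b$.
- *Some entry $c>1$ has a known value.* It shares a row with one of $\mathbf 0,\mathbf 1$; call that entry $c_0$. If $\mathrm{loc}(\beta_b;c_0,c)<1$, this number determines $\beta_b$. Otherwise $\beta_b\ge c$, and $\mathrm{loc}(c;\mathbf 1,\beta_b)=(c-1)/(\beta_b-1)$ determines it.

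The mirrored statements follow by exchanging the rows and mapping each entry $c$ to $1-c$. $\square$

For every $j$ and $b$, the algorithm keeps four *conjectures* about functions on $\mathcal N$:

$$
\alpha_b\equiv1,\qquad\beta_b\equiv1,\qquad\beta_b\equiv0,\qquad\alpha_b\equiv0.
$$

A conjecture is *refuted* once we have stored a member of $\mathcal N$ at which it fails. Initially only $\alpha_{x_j}\equiv1$ and $\beta_{x_j}\equiv0$ are refuted, by $\delta_x$. After each new refutation the algorithm restarts, keeping what it has stored. There are at most $4\sum_j|\mathrm{dom}(X_j)|$ restarts.

Call an entry *accessible* if one of the following rules, or its mirror image, lets us evaluate it everywhere on $\mathcal N$.

- *If $\alpha_b\equiv1$ is refuted, then $\beta_b$ is accessible.* On the segment from the stored distribution to any $p\in\mathcal N$, the equation $\alpha_b=1$ has at most $n$ solutions. By trying $3n+1$ points, Claim 4(1–2) gives $2n+1$ values of $\beta_b$. Then (F2) gives $\beta_b(p)$.
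- *If both $\alpha_b\equiv1$ and $\beta_b\equiv1$ are refuted, then every $\beta_{b'}$ is accessible.* The argument is the same, using the first rule and Claim 4(3).

Call $X_j$ *regular* if all its entries are accessible. For a regular feature we can evaluate every $\rho_b$, so Claim 1 applies.

For an irregular feature, we partition the domain into nonempty sets $\mathrm{On}_j$ and $\mathrm{Off}_j$.

- If some $\beta_b$ is not accessible, let $\mathrm{On}_j$ consist of the values $b$ for which $\alpha_b\equiv1$ is unrefuted. It is nonempty by the first rule, and $x_j\in\mathrm{Off}_j$. For $b\in\mathrm{Off}_j$, the entry $\beta_b$ is accessible, and $\beta_b\equiv1$ is unrefuted by the second rule.
- Otherwise some $\alpha_b$ is not accessible, and we use the mirror image. Now $\mathrm{Off}_j$ consists of the values $b$ for which $\beta_b\equiv0$ is unrefuted. For $b\in\mathrm{On}_j$, the entry $\alpha_b$ is accessible and $\alpha_b\equiv0$ is unrefuted.

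In both cases we have unrefuted conjectures that can be tested at every point of $\mathcal N$. Together they say that the entries $\alpha_b$ for $b\in\mathrm{On}_j$ and $\beta_b$ for $b\in\mathrm{Off}_j$ are all equal.

To *check $X_j$ at a distribution $p$*, we test these conjectures at $p^\tau$ for $n$ distinct $\tau\in(0,\tau_0]$. Here $p$ need not lie in $\mathcal N$. A failed test causes a restart. If all tests pass, then by (5) the corresponding ray polynomials coincide. Evaluating them at $t=1$ gives

$$
\mathbf E_p\big[A[X_j:=b]\big]=\mathbf E_p\big[B[X_j:=b']\big]\qquad\text{for all }b\in\mathrm{On}_j,\ b'\in\mathrm{Off}_j. \tag{6}
$$

The algorithm never relies on a conjecture except through such a check. Let $K$ be the set of irregular features.

**Claim 5.** *For every $q$, one can in polynomial time either compute $\mathbf E_{q_K}[\Delta]$ or refute a conjecture.*

Assuming the claim, we finish the proof. Apply it to $q^t$ for $n$ values $t\in[0,1]$ and interpolate $\varphi_K$. Then add the regular features by Claim 1. The distributions at which we check are built from $q$, the current partitions and point masses, and never from previously stored distributions. Their bit length therefore does not grow across restarts, and the total time is polynomial.

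*Proof of Claim 5.* The case $K=\emptyset$ is trivial. Renumber the features so that $K=\{1,\dots,k\}$. The other non-pivot features stay fixed to $x$. Call the pivot *off* when it equals $a$ and *on* when it equals $a'$.

A *configuration* of length $s\le k$ sets the pivot on or off. It also gives each feature $j\le s$ a distribution supported either on $\mathrm{On}_j$ or on $\mathrm{Off}_j$; we call the feature on or off accordingly. Features $s+1,\dots,k$ follow $q$. The *value* of the configuration is the resulting expectation of $F$. Its *weight* is the number of on entries among the pivot and the first $s$ features. It is *mixed* if its weight lies between 1 and $s$.

A *move* picks a feature $j\le s$ whose state is opposite to that of the pivot. It flips both states and gives $X_j$ any distribution of its new kind. We accompany each move by a check of $X_j$ at the current distribution of the other features. By (6), the move preserves the value.

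Any two mixed configurations of equal length and weight are joined by $O(k)$ moves. Indeed, at most one move turns the pivot off, and some feature is then on. From there:

- two moves at an on feature replace its distribution;
- a move at an on feature, followed by a move at an off feature, exchanges their states;
- performing such an exchange twice replaces the distribution of an off feature.

For $1\le r\le s\le k$, fix one configuration of length $s$ and weight $r$ that uses only point masses. Let $M(s,r)$ be its value. Whenever we meet a mixed configuration below, we move it to the corresponding fixed one, performing the checks on the way. Each $M(k,r)$ is a single evaluation of $F$. Splitting on the state of feature $s+1$ gives

$$
M(s,r)=q_{s+1}(\mathrm{Off}_{s+1})\,M(s+1,r)+q_{s+1}(\mathrm{On}_{s+1})\,M(s+1,r+1).
$$

So we can compute all the $M(s,r)$. Here and below, events of probability zero are omitted. Splitting on the first off feature of $K$, and on the first on feature, gives

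$$
\begin{aligned}
\mathbf E_{q_K}[B]&=\sum_{s=1}^k\Pr(\text{the first off feature is }s)\,M(s,s)+\Pr(\text{all on})\,\mathbf E_{q_K}[B\mid\text{all on}],\\
\mathbf E_{q_K}[A]&=\sum_{s=1}^k\Pr(\text{the first on feature is }s)\,M(s,1)+\Pr(\text{all off})\,\mathbf E_{q_K}[A\mid\text{all off}].
\end{aligned}
$$

It remains to compute the two conditional expectations. Let $q'$ be $q_K$ conditioned on all features of $K$ being on. It is again fully factorized. Apply Lemma 3 to $q'$ with the pivot fixed to $a'$. We either obtain $\mathbf E_{q'}[B]$, or find $z,z'$ in the support of $q'$ with $B(z)\ne B(z')$.

In the second case, moves show that $A(z)=A(z')=\mathbf E_{q'}[A]=M(k,k)$. So one of the two points, say $z$, is an anchor. We compute $\mathbf E_{q'}[\Delta]$ by Claim 1 with the anchor $z$, adding the features of $K$ one at a time.

Suppose we are adding $X_j$ to a set $U$. We check $X_j$ at $n$ points of the ray from $z$ to the current target distribution. These checks still use the original anchor $x$. By (6), the functions $A[X_j:=b]$ for $b\in\mathrm{On}_j$ all have the same ray polynomial along this ray. By (5), the tables normalized with respect to $z$ therefore have $\alpha_b=0$ for all $b\in\mathrm{On}_j$. Claim 4(2) then gives $\rho_b=\beta_b$, as Claim 1 requires. We obtain

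$$
\mathbf E_{q'}[B]=\mathbf E_{q'}[\Delta]+M(k,k).
$$

The all-off term is symmetric. Exchange $A$ and $B$, replace $M(k,k)$ by $M(k,1)$, and use the mirrored form of Claim 4(2). $\square$

This completes the proof of Lemma 4 and of Theorem 1.

### 3.3 Tractable and Intractable Function Classes

Van den Broeck et al. list classes with tractable expectations, including decision trees, additive tree ensembles and d-DNNF circuits. Ranking is tractable for all of them. Theorem 1 shows that no other reason for tractability exists.

**Corollary 5.** *For a class of integer-valued models, either ranking problem is solvable in polynomial time if and only if expectations are. If expectations are #P-hard, so are both ranking problems.*

**Corollary 6.** *Both $\mathtt{RANK}$ and $\mathtt{ABS\text{-}RANK}$ are #P-hard for the following classes over binary features.*

1. *Monotone 2-CNF formulas and monotone 2-DNF formulas.*
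2. *Linear threshold classifiers with integer weights.*
3. *Logistic regression models, and hence sigmoid networks.*

*Proof.* Item 1 follows from the #P-hardness of model counting for these formulas (Provan and Ball 1983). For item 2, counting the subsets of given integers with a prescribed sum is #P-hard. This count is the difference of the model counts of two threshold classifiers.

Logistic regression is not integer-valued, but the freedom in tie-breaking lets us reduce from item 2. Let $T(z)=1$ if $\omega\cdot z\ge\theta$ and $T(z)=0$ otherwise, with $\omega$ and $\theta$ integral. Let

$$
G(z)=\sigma\big(M(\omega\cdot z-\theta+\tfrac12)\big),
$$

where $\sigma$ is the logistic function. Then $|G-T|\le e^{-M/2}$, so corresponding scores differ by at most $2e^{-M/2}$.

If $D$ is a common denominator of the marginals, the scores of $T$ are multiples of $1/(n!D^n)$. Choose an integer $M$ of polynomial size with $4e^{-M/2}<1/(n!D^n)$. Every strict inequality between scores of $T$, or between their absolute values, then also holds for $G$. So every ranking for $G$ is a valid ranking for $T$. $\square$

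Item 1 gives #P-hardness where Arenas et al. (2023) give conditional non-membership in BPP. Their setting is the uniform distribution, whereas our reduction varies the distribution.

## 4 Beyond Exact Rankings

Our reduction varies the instance, varies the distribution, and relies on the order of scores that are extremely close. None of these can be dropped from a theorem that holds for all classes.

**Proposition 7.** *For each of the following tasks, there is a class of integer-valued models with #P-hard expectations on which the task takes polynomial time.*

1. *Ranking at the fixed instance $(1,\dots,1)$, under any distribution.*
2. *Ranking under the uniform distribution, at any instance.*
3. *Computing all scores within relative error $2^{-n}$, under any distribution and at any instance.*

*Items 1 and 2 hold for both kinds of ranking.*

*Proof.* Let $G$ range over monotone 2-CNF formulas.

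For item 1, use the domain $\{1,2,3\}$. Set $F(z)=G(z_1-2,\dots,z_n-2)$ on $\{2,3\}^n$ and $F(z)=0$ elsewhere. At $(1,\dots,1)$ we have $v(S)=0$ for all $S\ne\emptyset$, so all scores are equal.

For items 2 and 3, use binary domains and $F(z)=G(z)+2^{n+1}\sum_i i\,z_i$. By (1),

$$
\mathrm{SHAP}(X_i)=\big(x_i-p_i(1)\big)\big(2^{n+1}i+\xi_i\big),\qquad|\xi_i|\le1.
$$

Dropping $\xi_i$ gives the approximation in item 3. Under the uniform distribution, the absolute scores increase strictly with $i$ and their signs are given by $x$. This proves item 2.

In both constructions, an oracle for the expectation of $F$ counts the models of $G$. $\square$

In particular, Theorem 1 is consistent with the use of sampling to order features whose scores are well separated.

## 5 Perspectives and Conclusions

Under fully-factorized distributions, the order of the SHAP scores is as hard to compute as the scores themselves, for every class of integer-valued models. The expectation problem therefore governs the complexity of ranking as well. An algorithm that always ranks the features of a class correctly can be turned into an exact algorithm for its expectations.

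We have not settled three questions. The first is whether an oracle that returns only the most important feature is already sufficient. The second is whether one fixed instance is sufficient when all features are binary, since Proposition 7(1) uses three values. The third is whether the equivalence has a version for arbitrary real-valued models; we treated logistic regression by a separate approximation argument.

## A Proof of Proposition 2

Let $D$ be a common denominator of the marginals. For $0\le y_k\le1/D$, consider the marginals $\delta_{x_k}+y_kD(p_k-\delta_{x_k})$. The expectation of $F$ under them is

$$
\sum_{T\subseteq[n]}c_T\prod_{k\in T}y_k,
$$

where the $c_T$ are integers with $|c_T|\le2^L(2D)^{|T|}$. We have $v(S)=\sum_{T\cap S=\emptyset}c_TD^{-|T|}$. Hence, by (1),

$$
\mathrm{SHAP}(X_i)=-\sum_{d=1}^n\Big(\sum_k\binom{n-d}{k}w_k\Big)D^{-d}\,\gamma_{i,d},\qquad \gamma_{i,d}=\sum_{T\ni i,\ |T|=d}c_T .
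$$

It suffices to compute the integers $\gamma_{i,d}$. Put $N_k=(n+1)(n+k)$ and $y_k=\varepsilon(1+\varepsilon^{N_k})$. The expectation becomes the integer polynomial

$$
Q(\varepsilon)=\sum_Tc_T\,\varepsilon^{|T|}\prod_{k\in T}(1+\varepsilon^{N_k}),
$$

of degree at most $J=n+\sum_kN_k=O(n^3)$.

Expand the products. Terms with no factor $\varepsilon^{N_k}$ have degree at most $n<N_1$. Terms with two or more such factors have degree above $N_n+n$. The intervals $[N_i+1,N_i+n]$ are disjoint. So $\gamma_{i,d}$ is the coefficient of $\varepsilon^{N_i+d}$ in $Q$.

Every coefficient of $Q$ has absolute value at most $C=2^L(1+4D)^n$. Call the oracle with $\varepsilon=1/(3C)$, for which $y_k\le1/D$. The integer $(3C)^JQ(\varepsilon)$ has a unique expansion in base $3C$ with digits in $[-C,C]$. These digits are the coefficients of $Q$. $\square$

## B Proof of Lemma 3

Choose $x$ in the support of $p$. Let $D$ be a common denominator of the marginals, and put

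$$
\tau=\frac{w_0}{2^{L+2}(3D)^n}.
$$

Let $H$ be an integer-valued function of some of the features, with $|H|\le2^{L+1}$. Let $h$ be its ray polynomial from $x$ to $p$. The coefficients of $h$ are multiples of $D^{-n}$, and their absolute values sum to at most $2^{L+1}3^n$. So the lowest nonzero term dominates both in $h(\tau)$ and in (5). This gives the following observation.

> $(*)$ The number $h(\tau)$ vanishes only if $h\equiv0$. When $H$ is a function of the features in $R$, its average $\overline H$ in the context $(x,p^\tau)$ has the same sign as $h(\tau)$.

Both procedures below fix the features one at a time. Once $X_k$ is fixed to $z_k$, all later contexts use the value $z_k$ and the marginal $\delta_{z_k}$. Unfixed features use $x_k$ and $p_k^\tau$. Observation $(*)$ applies to these contexts, by treating the fixed values as part of $H$.

**Signed ranking.** We use the method of conditional expectations. Let $X_i$ be a feature whose marginal is a point mass. For each $j\ne i$ in turn, use (3) to find a largest entry $g(x_i,b)$, with $b$ ranging over the support of $p_j$. Fix $X_j$ to this $b$.

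By $(*)$, this choice maximizes the conditional expectation of $F$ under $p^\tau$, given the values fixed so far. So that expectation never decreases, and we end with $z^+$ satisfying $F(z^+)\ge\mathbf E_{p^\tau}[F]$. Choosing smallest entries instead gives $z^-$ with $F(z^-)\le\mathbf E_{p^\tau}[F]$.

If $F$ differs on two of $x,z^+,z^-$, return those two. Otherwise the ray polynomial of $F-F(x)$ vanishes at $\tau$. By $(*)$ it is zero, and so $\mathbf E_p[F]=F(x)$.

**Absolute ranking.** Try every feature $X_i$ as the pivot, with $a=x_i$ and every $a'\ne a$ in the support of $p_i$. For each $j\ne i$ in turn, we select one column $b$ in the support of $p_j$ and fix $X_j$ to it.

The selection eliminates columns in pairs. For two columns, Claim 2 gives a relation $\lambda|u|=\lambda'|u'|$. If $\lambda'=0$, then $u=0$ and we discard the first column. Otherwise $u'\ne0$ implies $u\ne0$, and we discard the second. So if any column has a nonzero difference, the surviving column has one.

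Suppose the current restriction of $\Delta$ has a nonzero ray polynomial. This polynomial is a linear combination, with polynomial coefficients, of the ray polynomials of the $\Delta_b$ for $b$ in the support of $p_j$. So one of these is nonzero. By $(*)$, the selected $\Delta_b$ also has a nonzero ray polynomial. By induction, if the original $\Delta$ has a nonzero ray polynomial, we end at a point $z$ with $\Delta(z)\ne0$. We test this by evaluating $F$, and if it holds we return $(a,z)$ and $(a',z)$.

If no trial succeeds, all these differences $\Delta$ have zero ray polynomial. The derivative of the ray polynomial of $F$ is

$$
\sum_i\sum_{a'}p_i(a')\;\mathbf E_{p^t}\big[F[X_i:=a']-F[X_i:=x_i]\big],
$$

which is then zero. Hence $\mathbf E_p[F]=F(x)$. $\square$
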